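# Overlap distributions of Haar brick-wall circuits at finite local dimension: the periodic law and a continuum of boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional brick-wall circuits of independent Haar gates, at the logarithmic depth where the length $L$ is comparable to the Thouless length. For a ring, Christopoulos, Chan and De Luca predicted that a normalised output probability is a Porter–Thomas variable times the normalised trace of an exponentiated random matrix. We prove this for every fixed local dimension $q\ge2$, with an explicit Thouless length and an error that decays as a power of $L$. The convergence holds in total variation, and it also holds for the empirical distribution function of a single typical circuit. We further show that the open and periodic laws are the two extremes of an infinite family, realised by open chains whose ends are initially entangled.

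## I. Introduction

The output of a deep random circuit obeys Porter–Thomas (PT) statistics. For a state $|\Psi\rangle$ of $L$ qudits of dimension $q$, this means that the overlaps $w_a=q^L|\langle a|\Psi\rangle|^2$ are distributed like an exponential variable $w_0$ of mean one.

Christopoulos, Chan and De Luca [1] proposed a description of how this law is reached. When $x=L/L_{\rm Th}(t)$ is fixed, with $L_{\rm Th}$ exponential in the depth $t$, they predict $w=w_0g_x$ with independent factors. On an open chain $g_x$ is log-normal. On a ring it is the limit in law

$$g_x^{\rm pbc}=\lim_{d\to\infty}\frac1d\operatorname{tr}\exp\!\Big[\sqrt{xd}\,H-x\operatorname{diag}\big(\tfrac12,\tfrac32,\dots,d-\tfrac12\big)\Big],\tag{1}$$

where $H$ is a $d\times d$ GUE matrix with $\mathbb E|H_{ij}|^2=1/d$. Their evidence consists of a Ginibre ansatz for the spatial transfer matrix, a moment calculation at $q\to\infty$, and numerics. Moment calculations for random matrix product states support this picture [2,3], and a related log-normal conjecture for open chains appears in [4].

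Rigorous results at finite $q$ cover second moments [5,6] and the regime in which the circuit is already close to Haar random. Open qubit chains form relative-error designs of fixed order at depth $O(\log L)$ [7]. Convergence to PT is known at polynomial depth [8] and, to any fixed total variation error, at linear depth [9]. These results do not give the law at $x>0$. Universality for products of unitarily invariant matrices [10] does not apply either, because the transfer matrices of a circuit have no such invariance. In addition, the predicted moments grow like $e^{xk^2/2}$, too fast for Carleman's criterion.

In this work we prove Eq. (1) for the Haar brick-wall model and extend it to a larger class of boundary conditions. Let $L=2N\ge 2t$, and let bond $y$ join sites $y$ and $y+1$. The circuit has $t$ layers, labelled by their *level* $h=0,\dots,t-1$, with level $0$ applied last. Level $h$ has independent Haar gates on the bonds $y\equiv h+1 \pmod 2$. We treat two settings.

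* **Periodic.** The sites form a ring and start in $|0\cdots0\rangle$.
* **Open, with end spectrum $p$.** There are no gates between sites $L$ and $1$. The first $t-1$ and the last $t-1$ sites start in an arbitrary joint pure state, whose Schmidt weights between the two ends are $p=(p_1,\dots,p_d)$, with $d=q^{t-1}$. All other sites start in $|0\rangle$.

Set

$$D=q^2,\qquad\kappa=\frac{2q}{q^2+1},\qquad\delta=\frac{D-1}{D+1}\,\kappa^{t-1},\qquad L_{\rm Th}=\frac2\delta,\qquad x=\frac L{L_{\rm Th}}=N\delta .$$

For qubits, $x=\frac3{10}L(4/5)^{t-1}$.

The limit laws are built from Brownian motion on positive $d\times d$ matrices,

$$\mathrm d\Lambda_s=\Lambda_s^{1/2}\,\mathrm dZ_s\,\Lambda_s^{1/2},\qquad\Lambda_0=1,\tag{2}$$

where $Z$ is Hermitian Brownian motion with $\mathbb E|(Z_s)_{ij}|^2=s$. Define $g_x^{p}=\sum_ip_i(\Lambda_x)_{ii}$.

**Theorem.** *Fix $q\ge2$ and $x_0>1$. There are $C,c>0$, depending only on $q$ and $x_0$, with the following property. Suppose $1/x_0\le x\le x_0$. Put $g_x=g_x^{\rm pbc}$ in the periodic setting and $g_x=g_x^p$ in the open setting, independent of $w_0$. Then for every measurable $\varphi:[0,\infty)\to[0,1]$,*

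$$\mathbb E\,\Big|\,q^{-L}\sum_a\varphi(w_a)-\mathbb E\,\varphi(w_0g_x)\Big|\le CL^{-c}.\tag{3}$$

The theorem has three consequences.

1. All $w_a$ have the same law, so each is within $CL^{-c}$ of $w_0g_x$ in total variation.
2. Applying (3) at $\lceil L^{c/2}\rceil$ equally spaced quantiles shows that the empirical distribution of one circuit has expected Kolmogorov distance $O(L^{-c/2})$ from the limit.
3. The boundary conditions produce a continuum of laws, since $\mathbb E(g_x^p)^2=\cosh x+\sinh x\sum_ip_i^2$. Unentangled ends give the log-normal law of [1], and $g_x^p\to g_x^{\rm pbc}$ in law as $\sum_ip_i^2\to0$. The periodic factor is not log-normal for any choice of parameters (Appendix A).

The proof avoids the moment problem. In Sec. II we measure the output from left to right and obtain a matrix martingale. Lindeberg's replacement method compares it with (2), using only two and four copies of the circuit. In Sec. III, rotations of gates in the last layer produce the factor $w_0$. The supporting estimates are proved in the appendices.

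## II. Transfer matrix and matrix Brownian motion

Constants $C,c>0$ depend only on $q$ and $x_0$ and may change from line to line. Since $L\asymp\kappa^{-t}$, we may assume that $t$ is large and aim for errors $e^{-ct}$. Put

$$n=2t,\qquad m=\lceil\sqrt N\,\rceil,\qquad J=N-m .$$

Call the sites $(2j-1,2j)$ *cell* $j$, and write $a=(a_1,\dots,a_N)$ by cells. We take $a$ uniformly random and independent of the gates. The symbol $\mathbb E_a$ averages over $a$ alone.

We sweep the circuit sideways, as in [11]. Let $\mathcal C_j$ consist of the gates with $1-h\le y\le2j-1+h$. For $j\ge1$ this is the backward light cone of the first $j$ cells. Apply $\mathcal C_j$, project these cells on $a_1,\dots,a_j$, and multiply by $q^j$. For $0\le j\le J$ this gives a vector $v_j\in\mathcal R\otimes\mathcal K$. Here $\mathcal R$ holds the sites $2-t,\dots,0$ (modulo $L$) and $\mathcal K$ holds the sites $2j+1,\dots,2j+t-1$. Both have dimension $d=q^{t-1}$.

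The gates in $\mathcal C_j\setminus\mathcal C_{j-1}$ form a staircase $V_j$, which acts on $\mathcal K$ and two fresh sites. Therefore

$$v_j=(1\otimes A_j)v_{j-1},\qquad A_j=q\,\langle a_j|V_j|00\rangle,\qquad\frac1D\sum_{a_j}A_j^\dagger A_j=1.\tag{4}$$

The $A_j$ are i.i.d. and independent of $v_0$. Define

$$\rho_j=\operatorname{tr}_{\mathcal K}|v_j\rangle\langle v_j|,\qquad G_j=\operatorname{tr}\rho_j .$$

Then $G_j$ is the average of $w_a$ over $a_{j+1},\dots,a_N$. By (4), $\rho_j$ is a martingale for the filtration $\mathcal F_j$ generated by $\mathcal C_j$ and $a_1,\dots,a_j$. The boundary condition enters the sweep only through $v_0$.

We need three lemmas. The first is proved in Appendix A.

**Lemma 1.** *Let $\rho\ge0$ have trace $G>0$, let $\Gamma_s=\rho^{1/2}\Lambda_s\rho^{1/2}$, and let $s,s'\le x_0$. The following hold uniformly in $d$.*

*(a) $\operatorname{tr}\Gamma_s$ is a martingale with quadratic variation $\int\operatorname{tr}\Gamma_s^2\,\mathrm ds$. Its law depends only on the nonzero eigenvalues of $\rho$.*

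*(b) $\mathbb E(\operatorname{tr}\Gamma_s)^r\le e^{r(r-1)s/2}G^r$ for $r\ge1$ and for $r=-1$. Also*
$$\mathbb E(\operatorname{tr}\Gamma_s-\operatorname{tr}\Gamma_{s'})^2+\mathbb E\operatorname{tr}(\Gamma_s-\Gamma_{s'})^2\le C|s-s'|G^2 .$$

*(c) For Hermitian $X$, $\;\mathbb E(\operatorname{tr}\Lambda_sX)^2=(\operatorname{tr}X)^2\cosh s+(\operatorname{tr}X^2)\sinh s$.*

*(d) The limit (1) exists, and $d^{-1}\operatorname{tr}\Lambda_s$ is within $(d^{-1}\sinh s)^{1/2}$ of $g_s^{\rm pbc}$ in the Wasserstein distance $W_2$.*

The second lemma is the main estimate. Part (a) is proved in Appendix B, and part (b) in Appendices C and D.

**Lemma 2.** *Start the recursion (4) from any deterministic vector $v_0$, and put $\Delta=G_n-G_{n-1}$. Then*

*(a) $\big|\mathbb E\Delta^2-\delta\,\mathbb E\operatorname{tr}\rho_{n-1}^2\big|\le Ct^3\delta^2G_0^2$ and $\mathbb E\Delta^2\le C\delta G_0^2$;*

*(b) $\mathbb E\Delta^4\le C\delta e^{-ct}G_0^4$.*

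The factor $e^{-ct}$ in (b) is essential. The sweep has about $1/\delta$ steps, so a bound of order $\delta$ would allow jumps of order one.

The third lemma controls the two ends of the sweep and is proved in Appendix B. For $i>J$ and $z\ne a_i$, let $w^{i,z}$ be the overlap of the string obtained from $a$ by changing $a_i$ to $z$. Let $\langle\cdot\rangle$ be the average over these $m(D-1)$ pairs $(i,z)$. We take $\Lambda$ independent of everything else and write $\mathbb E_\Lambda$ for the average over it.

**Lemma 3.** *In both settings:*

*(a) for $s\le x_0$ and every $1$-Lipschitz $f$, $\;\mathbb E\big|\mathbb E_\Lambda f(\operatorname{tr}\Lambda_s\rho_{2n})-\mathbb Ef(g_s)\big|\le Ce^{-ct}$;*

*(b) $\mathbb Ew_a^2\le C$ and $\mathbb E\big(\langle w^{i,z}\rangle-G_J\big)^2\le CN^{-1/2}$.*

These lemmas identify the law of $G_J$.

**Proposition 4.** *If $f$ and its first three derivatives are bounded by $1$, then*
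$$\mathbb E\big|\mathbb E_af(G_J)-\mathbb Ef(g_x)\big|\le Ce^{-ct}.$$

*Proof.* Put $s_j=(J-j)\delta$ and $U_j=\mathbb E_\Lambda f(\operatorname{tr}\Lambda_{s_j}\rho_j)$, so that $U_J=f(G_J)$. Since $x-s_{2n}\le CN^{-1/2}$, Lemmas 3(a) and 1(b,d) give $\mathbb E|U_{2n}-\mathbb Ef(g_x)|\le Ce^{-ct}$. It remains to compare $U_J$ with $U_{2n}$.

For $K\ge1$, let $\chi_j$ be the indicator that $G_i\le K$ for all $i\le j-n$. It is $\mathcal F_{j-n}$-measurable and nonincreasing in $j$. Doob's inequality gives $\mathbb P(\chi_J=0)\le1/K$. Up to an $L^1$ error $2/K$, we may therefore replace $U_J-U_{2n}$ by

$$\sum_{2n<j\le J}\chi_j(U_j-U_{j-1}).$$

Fix $j$ and write

$$Y_i=\operatorname{tr}\Lambda_{s_j}\rho_i,\qquad P_i=\operatorname{tr}\big[(\Lambda_{s_j}\rho_i)^2\big],\qquad\Delta_i=Y_i-Y_{i-1},\qquad\Sigma=\sum_{j-n<i\le j}|\Delta_i| .$$

The vectors $(\Lambda_{s_j}^{1/2}\otimes1)v_i$ also obey (4). For them, $Y_i$ and $P_i$ take the places of $G_i$ and $\operatorname{tr}\rho_i^2$. Lemma 2 thus applies to $\Delta_i$, conditionally on $\Lambda$ and $\mathcal F_{i-n}$. Take $\gamma=e^{-ct}$ with $c$ sufficiently small, and in particular such that $t^3\sqrt\delta\le C\gamma$. Using $\chi_j\le\chi_i$ and Lemma 1(b), we find for $j-n<i\le j$

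$$\mathbb E\chi_j\Delta_i^2\le CK^2\delta,\qquad\mathbb E\chi_j\Delta_i^4\le CK^4\delta\gamma^2,\qquad\mathbb E\chi_j\Sigma^3\le Cn^3K^3\delta\gamma.\tag{5}$$

The last bound follows from the first two by Cauchy–Schwarz. The same bounds hold with $\Lambda$ replaced by $1$.

Taylor's formula gives

$$f(Y_j)-f(Y_{j-1})=f'(Y_{j-1})\Delta_j+\tfrac12f''(Y_{j-n})\Delta_j^2+O(\Sigma^3).$$

Itô's formula on $[s_j,s_j+\delta]$, with Lemma 1(a,b), gives

$$U_{j-1}-\mathbb E_\Lambda f(Y_{j-1})=\tfrac\delta2\,\mathbb E_\Lambda\big[f''(Y_{j-1})P_{j-1}\big]+O\big(\delta^{3/2}(1+G_{j-1})^3\big).$$

Since $P_{j-1}\le Y_{j-1}^2$, replacing $f''(Y_{j-1})$ by $f''(Y_{j-n})$ here costs at most $\delta\,\mathbb E_\Lambda[\Sigma(Y_{j-n}+\Sigma)^2]$. Subtracting the two expansions and using (5), we get

$$\chi_j(U_j-U_{j-1})=\chi_j\mathbb E_\Lambda\big[f'(Y_{j-1})\Delta_j\big]+e_j+r_j,$$

where $\mathbb E|r_j|\le Cn^3K^3\delta\gamma$ and

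$$e_j=\tfrac12\chi_j\,\mathbb E_\Lambda\big[f''(Y_{j-n})(\Delta_j^2-\delta P_{j-1})\big].$$

By (4), the first term has zero average over $a_j$ for every choice of gates.

The variable $e_j$ is $\mathcal F_j$-measurable. Lemma 2(a) and (5) give

$$|\mathbb E[e_j|\mathcal F_{j-n}]|\le CK^2\delta\gamma,\qquad\mathbb Ee_j^2\le Cn^4K^4\delta\gamma^2 .$$

Within each residue class of $j$ modulo $n$, the variables $e_j-\mathbb E[e_j|\mathcal F_{j-n}]$ are orthogonal. As $N\delta\le x_0$, it follows that $\mathbb E|\sum_je_j|\le Cn^3K^2\gamma$. Altogether,

$$\mathbb E\big|\mathbb E_a(U_J-U_{2n})\big|\le C\big(K^{-1}+n^3K^3\gamma\big).$$

Taking $K=\gamma^{-1/4}$ completes the proof. ∎

## III. Porter–Thomas factor and self-averaging

We now prove the theorem, using Stein's method for the exponential law (see [12]). Write $G=G_J$ and $\bar\varphi(G)=\int_0^\infty\varphi(Gy)e^{-y}\,\mathrm dy$. For $0<\eta<1$, define

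$$\psi_a=\mathbf 1_{G\ge\eta}\big(\varphi(w_a)-\bar\varphi(G)\big),\qquad u(w)=-\mathbf 1_{G\ge\eta}\int_0^\infty\big(\varphi(w+Gy)-\bar\varphi(G)\big)e^{-y}\,\mathrm dy .$$

The function $u$ is absolutely continuous, with $u(0)=0$ and $|u|\le1$. A version of its derivative satisfies

$$Gu'(w_a)-u(w_a)=\psi_a,\qquad|u'|\le2/\eta .$$

Let $b$ be a second, independent uniform string. Fix $a$, $b$ and a pair $(i,z)$ with $b_i\notin\{a_i,z\}$. Multiply the last gate on cell $i$ by an independent Haar unitary of the plane spanned by $|a_i\rangle$ and $|z\rangle$. This preserves the law of the circuit. It leaves $G$, $\psi_b$ and $T=w_a+w^{i,z}$ unchanged, and it makes $w_a$ uniform on $[0,T]$. Since $\int_0^T[(T-w)u'(w)-u(w)]\,\mathrm dw=0$, we obtain

$$\mathbb E\Big[\psi_b\Big\langle\zeta^{i,z}\big(w^{i,z}u'(w_a)-u(w_a)\big)\Big\rangle\Big]=0,\qquad\zeta^{i,z}=\frac D{D-2}\,\mathbf 1_{b_i\notin\{a_i,z\}} .$$

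Subtracting this from $\mathbb E\psi_a\psi_b$ gives

$$\mathbb E(\mathbb E_a\psi_a)^2=\mathbb E\psi_a\psi_b\le\frac2\eta\,\mathbb E\big|G-\langle\zeta^{i,z}w^{i,z}\rangle\big|+\mathbb E\big|1-\langle\zeta^{i,z}\rangle\big| .$$

Given the gates and $a$, the $\zeta^{i,z}$ are bounded, have mean one, and are independent for different $i$. Replacing them by $1$ changes each average by $O(m^{-1/2})$ in $L^2$, because $\mathbb Ew_a^2\le C$. Lemma 3(b) then yields

$$\mathbb E(\mathbb E_a\psi_a)^2\le C\eta^{-1}N^{-1/4}.\tag{6}$$

Let $0\le\vartheta\le1$ be a smooth cutoff that is $0$ on $[0,\eta]$ and $1$ on $[2\eta,\infty)$, with $|\vartheta^{(r)}|\le C\eta^{-r}$ for $r\le3$. Then

$$\big|\varphi(w_a)-\psi_a-\vartheta(G)\bar\varphi(G)\big|\le1-\vartheta(G).$$

Differentiating $\bar\varphi(G)=G^{-1}\int\varphi(y)e^{-y/G}\,\mathrm dy$ gives $|\bar\varphi^{(r)}(G)|\le CG^{-r}$. Proposition 4 therefore applies to $\vartheta\bar\varphi$ and to $1-\vartheta$, with error $C\eta^{-3}e^{-ct}$. Moreover $\mathbb P(g_x\le2\eta)\le2\eta\,\mathbb Eg_x^{-1}\le C\eta$, by Lemma 1(b) and, in the periodic setting, Fatou's lemma.

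Together with (6), this bounds the left side of (3) by

$$C\big(\eta+\eta^{-3}e^{-ct}+\eta^{-1/2}N^{-1/8}\big).$$

Choosing $\eta=e^{-c't}$ with $c'$ small proves the theorem. ∎

## IV. Generalisation and discussion

The proof shows how a boundary condition can affect an arbitrarily long system. The bulk always supplies the same random matrix $\Lambda_x$, and the boundary selects the state $\rho$ in $\operatorname{tr}\Lambda_x\rho$. Unentangled ends select a pure state. On a ring, the gates themselves entangle the two sides of a cut, and the selected state has vanishing purity.

Below the last layer we used averages over at most four copies. The theorem therefore also holds if those gates are independent and drawn from exact unitary 4-designs, provided the last layer remains Haar.

The exponent $c$ is not optimised, and we do not claim convergence of the higher moments of $w_a$. The predictions of [1] for other gate ensembles, Floquet circuits and higher spatial dimensions are not addressed here.

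## Appendix A: The limit laws

The process (2) is closely related to the weak-measurement model of [13]. We prove Lemma 1 directly.

The coefficients of (2) are smooth on the positive definite cone. Up to the exit time, $\operatorname{tr}\Lambda_s$ is a positive local martingale and $\log\det\Lambda_s=\operatorname{tr}Z_s-d^2s/2$. Hence the solution exists for all times. Its brackets are

$$\mathrm d[\operatorname{tr}\Lambda X,\operatorname{tr}\Lambda X']=\operatorname{tr}(\Lambda X\Lambda X')\,\mathrm ds.\tag{A1}$$

They determine its law, because Lévy's theorem recovers $Z=\int\Lambda^{-1/2}\mathrm d\Lambda\,\Lambda^{-1/2}$.

For an isometry $V$, the process $V^\dagger\Lambda V$ again satisfies (A1). Thus $\Lambda$ is unitarily invariant in law, and its corners solve (2) in lower dimension. In particular, each diagonal entry is a geometric Brownian motion. Jensen's inequality gives the moment bounds in (b), so the local martingales are martingales. Equation (A1) gives (a). It also shows that the two squared increments in (b) have means $\int\mathbb E\operatorname{tr}\Gamma^2$ and $\int\mathbb E(\operatorname{tr}\Gamma)^2$, which completes (b).

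Itô's formula gives

$$\mathbb E\Lambda_s^{\otimes k}=\exp\Big(s\sum_{i<j}(ij)\Big),\tag{A2}$$

where $(ij)$ swaps two tensor factors. The case $k=2$ is (c).

For $d<d'$, couple the two processes by taking a corner. By (c), their normalised traces differ in mean square by $(1/d-1/d')\sinh s$. So $d^{-1}\operatorname{tr}\Lambda_s$ is Cauchy in $W_2$, with the rate stated in (d).

To identify the limit, let $\mathrm dY=Y\,\mathrm dW$ with $Y_0=1$, where $W$ has independent complex Brownian entries of variance $s/2$. Then $e^{-sd/2}YY^\dagger$ is a local martingale satisfying (A1). Its log-eigenvalues $\ell_1,\dots,\ell_d$ have density proportional to

$$\det(\ell_i^{k-1})_{i,k}\,\det\big(e^{-(k-1/2)\ell_i}\big)_{i,k}\,e^{-\sum_i\ell_i^2/2s}$$

by [14, Cor. 3.3]; see also [10, Thm. 1.2 and the proof of Prop. 2.5]. This is also the eigenvalue density of the exponent in (1) at $x=s$ [1, App. E]. This proves (d).

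Letting $d\to\infty$ in (A2) shows that the first three moments of $g_x^{\rm pbc}$ are $1$, $\cosh x$ and $(2+\cosh3x)/3$. A log-normal variable with the same first two moments has third moment $\cosh^3x$, which is strictly smaller for $x>0$.

## Appendix B: Two copies and domain walls

Let $I$ and $S$ denote the identity and the swap of two copies. Averaging a Haar gate fixes $II$ and $SS$, and sends both $IS$ and $SI$ to $\frac\kappa2(II+SS)$ [15]. After the last layer is averaged, a measured cell carries

$$\beta=\frac D{D+1}(I+S)\qquad\text{or}\qquad\beta'=\frac D{D^2-1}(D\,I-S),$$

according to whether the two copies have equal or different outcomes. An unmeasured cell carries $I$.

We evolve this *top operator* down to the input. The result is a sum over histories of domain walls between $I$ and $S$. A wall steps left or right with weight $\kappa/2$. Walls annihilate in pairs and can be absorbed at an open end.

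The one-site functionals $\tau_I(O)=q^{-2}\operatorname{tr}O$ and $\tau_S(O)=q^{-2}\operatorname{tr}(SO)$ equal $1$ on their own spin and $1/q$ on the other. Gate averages are self-adjoint, so products of these functionals evolve upwards by the same rule. On a cell,

$$\tau_I(\beta)=\tau_S(\beta)=\tau_I(\beta')=1,\qquad\tau_S(\beta')=0.\tag{B1}$$

**Counting walls.** We use the decomposition of [5]. Suppose every measured cell carries $\beta$, so all weights are positive. The histories that end with $I$ everywhere have total weight at most $1$, because $\tau_I$ is conserved.

Call a wall *surviving* if it is neither annihilated nor absorbed. Erasing the surviving walls from a history, and recolouring, leaves a history that ends with $I$ everywhere. Let $k_i$ be the total weight of surviving paths from top position $i$, and put $\mathcal Z=\prod_i(1+k_i)$. We obtain two bounds.

* All histories together have weight at most $\mathcal Z$.
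* Given a family of paths of total weight $k$, the histories with at least $r$ surviving walls in that family have weight at most $k^r\mathcal Z$.

These hold when an unmeasured half-line on the right fixes the colouring. If every cell is measured, they hold with an extra factor $2$.

**Proof of Lemma 2(a).** Let

$$\mathcal A_k=\mathbb E\big[(A_1^\dagger\cdots A_k^\dagger A_k\cdots A_1)^{\otimes2}\big].$$

In the vector $v_0^{\otimes2}$, the operator $\mathcal A_k$ has expectation $\mathbb EG_k^2$, and $S\mathcal A_k$ has expectation $\mathbb E\operatorname{tr}\rho_k^2$. Here $S$ swaps the two copies of $\mathcal K$. Since $G_k$ is a martingale, it suffices to prove

$$\|\mathcal A_{n-1}\|\le C,\qquad\|\mathcal A_n-\mathcal A_{n-1}-\delta S\mathcal A_{n-1}\|\le Ct^3\kappa^{2t}.\tag{B2}$$

Let $k\in\{n-1,n\}$. We may include all gates with $y\ge h+1$, since the extra ones act on the identity. The top operator is $\beta$ on cells $1,\dots,k$ and $I$ elsewhere. The inputs are $\mathcal K$ and the fresh pairs $(2i+t-2,2i+t-1)$, $i\ge1$. Each fresh pair ends with a single spin, and its initial state evaluates either spin to $1$.

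A wall that reaches the slanted left edge stops there and counts as surviving. A surviving wall that starts to the right of cell $i$ makes at least $\min(i,t-1)$ steps. Thus $k_i\le\kappa^{\min(i,t-1)}$ and $\|\mathcal A_k\|\le\mathcal Z\le C$. A wall that ends between two fresh pairs makes $t-1$ steps. Histories with at least one such wall therefore weigh $O(t\kappa^t)$, and those with at least two weigh $O(t^2\kappa^{2t})$.

For $y\ge0$, let $F_y$ apply $\tau_S$ to the first $y$ fresh pairs and $\tau_I$ to the others. Let $\mathcal A_k[F_y]$ be the operator obtained by using $F_y$ in place of their initial state.

A configuration with at most one wall between fresh pairs consists of $z\ge0$ spins $S$ followed by spins $I$. On it $F_y=D^{-|y-z|}$, and summing a geometric series gives

$$\frac D{D+1}F_0+\frac{D-1}{D+1}\sum_{y\ge1}F_y=1 .$$

On every other configuration the left side is $O(t)$, because all pairs beyond the $n$-th carry $I$. Hence

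$$\mathcal A_k=\frac D{D+1}\mathcal A_k[F_0]+\frac{D-1}{D+1}\sum_{y\ge1}\mathcal A_k[F_y]+O(t^3\kappa^{2t}).\tag{B3}$$

Now evolve $F_y$ upwards. The forward cone of $\mathcal K$ covers the first $t-1$ cells. For $\sigma\in\{I,S\}$, let $\mathcal L_\sigma$ be the operator obtained from this cone with $\beta$ on top and $\tau_\sigma$ on its other inputs. The symmetry $I\leftrightarrow S$ gives $\mathcal L_S=S\mathcal L_I$. By (B1), $\mathcal A_k[F_0]=\mathcal L_I$. Since $0\le F_0\le1$, with $F_0=1$ when no wall ends between fresh pairs,

$$\mathcal A_{n-1}=\mathcal L_I+O(t\kappa^t).\tag{B4}$$

If $y<t$, cell $n$ is paired with $\tau_I$, so $\mathcal A_n[F_y]=\mathcal A_{n-1}[F_y]$.

If $y\ge t$, the single wall of $F_y$ never meets the cone of $\mathcal K$. It reaches the top just after some cell $z\in[y,y+t-1]$, with a weight $\pi(z-y)$ whose sum is $\kappa^{t-1}$. Therefore

$$\mathcal A_k[F_y]=\mathcal L_S\sum_z\pi(z-y)\,D^{-\max(z-k,0)} .$$

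The last factor changes by $(1-1/D)D^{n-z}\mathbf 1_{z\ge n}$ when $k$ goes from $n-1$ to $n$. These changes sum to $1$ over $z$. Every $y$ that can reach some $z\ge n$ satisfies $y\ge t$. So (B3) gives

$$\mathcal A_n-\mathcal A_{n-1}=\delta\mathcal L_S+O(t^3\kappa^{2t}).$$

With (B4), this proves (B2). ∎

**Proof of Lemma 3(a).** Put $j=2n$. On the ring, the cone $\mathcal C_j$ may be embedded in an infinite line. The top operators for $\mathbb EG_j^2$ and $\mathbb E\operatorname{tr}\rho_j^2$ carry $I$ and $S$, respectively, on the left half-line. Counting both kinds of history together gives

$$\mathbb EG_j^2+\mathbb E\operatorname{tr}\rho_j^2\le(1+\kappa^{t-1})^{j+1}.$$

Since $\mathbb EG_j=1$, we get $\mathbb E(G_j-1)^2+\mathbb E\operatorname{tr}\rho_j^2\le Ct\kappa^t$. The claim follows from Lemma 1(c) with $X=\rho_j-1/d$, and Lemma 1(d).

On the open chain, $\mathcal C_0$ acts separately on $\mathcal R$ and $\mathcal K$. So $\rho_0$ has spectrum $p$, and for any gates $Y_0=\operatorname{tr}\Lambda_s\rho_0$ has the law of $g_s^p$. Condition on $\Lambda_s$ and on the gates acting on $\mathcal R$. Then $Y_j=\operatorname{tr}\Lambda_s\rho_j$ is the rescaled marginal probability of a half-chain whose input is a positive operator of trace $Y_0$. It has mean $Y_0$, and every final spin configuration evaluates to at most $Y_0^2$. Counting walls gives

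$$\mathbb E(Y_j-Y_0)^2\le\big[(1+\kappa^{t-1})^j-1\big]\,\mathbb EY_0^2\le Ct\kappa^t.\qquad∎$$

**Proof of Lemma 3(b).** The initial state evaluates a spin configuration to $\omega\in[0,1]$, the purity of the set of sites carrying $S$. Hence $\mathbb Ew_a^2\le2(1+\kappa^{t-1})^N\le C$.

For $i\ne i'$, the top operator of $\mathbb E\,w^{i,z}w^{i',z'}$ has $\beta'$ on cells $i,i'$ and $\beta$ elsewhere. Its coefficients are bounded in modulus by a constant times those for $\mathbb Ew_a^2$.

Let $\mathcal J$ be the interval of input sites in the backward cone of the last $m$ cells. For $\sigma\in\{I,S\}$, define $\omega_\sigma$ as a product of two factors. The first is $\omega$ evaluated after recolouring $\mathcal J$ with $\sigma$. The second is $\tau_\sigma$ applied to the actual spins in $\mathcal J$.

The difference $|\omega-\omega_I-\omega_S|$ is at most $q^{-2m}$ if the spins in $\mathcal J$ are all equal, and at most $2$ otherwise. Histories with a wall ending in $\mathcal J$ weigh $O(m\kappa^t)$. We may therefore replace $\omega$ by $\omega_I+\omega_S$, with error $O(N^{-1/2})$.

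Evolved upwards, $\omega_\sigma$ pairs each of the last $m$ cells with $\tau_\sigma$. By (B1), the $\omega_S$ term vanishes. The $\omega_I$ term is unchanged if these cells are given the operator $I$, which produces the top operator of $\mathbb EG_J^2$. That expansion has positive weights. Also $\omega_I\le\omega$, because adding one site to a region lowers its purity by at most a factor $q$. Consequently

$$\mathbb E\,w^{i,z}w^{i',z'}\le\mathbb EG_J^2+CN^{-1/2}.$$

The terms with $i=i'$ contribute $O(1/m)$ to $\mathbb E\langle w^{i,z}\rangle^2$. Averaging over $a_{J+1},\dots,a_N$ gives $\mathbb E[\langle w^{i,z}\rangle G_J]=\mathbb EG_J^2$. Expanding the square proves the claim. ∎

## Appendix C: Smoothing at constant depth

Consider four copies of an interval of $M$ sites, and put $Q=q^4$. Let $\tau$ be the normalised trace, and let $\|f\|_2^2=\tau(f^\dagger f)$. The average $\mathcal P_y$ over a Haar gate on bond $y$ is an orthogonal projection that preserves positivity and trace.

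An *$r$-round* is a product of the $\mathcal P_y$ in any order, with each bond used once, except that bonds within distance $r$ of the ends may be omitted.

**Lemma 5.** *For every $\varepsilon>0$ there is $\nu=\nu(\varepsilon,q)$ with the following property. For every $r$, every product $\mathcal T$ of $\nu$ $r$-rounds, and every Hermitian $f$,*
$$\|\mathcal Tf\|_2\le C(\varepsilon,r,q)\,e^{\varepsilon M}\tau(|f|).$$

The proof combines an estimate in the spirit of the detectability lemma [16] with continuity of conditional entropy [17].

*Proof.* By splitting $f$ into positive and negative parts, we may assume $f\ge0$ and $\tau(f)=1$. Then $1\le\|f\|_2^2\le Q^M$.

Fix $\ell\ge3$. Divide the bonds into consecutive groups of $\ell+1$, together with two end groups that contain the possible omissions and the remainder. Each bulk group has a block $B$ of $\ell$ interior sites. We may assume that $M$ is so large that at most $2M/\ell$ sites lie outside the blocks. Smaller $M$ are absorbed in the constant.

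*Step 1: a round that loses little norm leaves most blocks nearly invariant.* Let $\mathcal E_B$ be the average over a Haar unitary on $B$, and let $\Pi_B=1-\mathcal E_B$. Nearest-neighbour gates generate the unitary group of $B$. Hence

$$\Pi_B\le K_0\sum_{y\subset B}(1-\mathcal P_y)$$

for some $K_0=K_0(\ell,q)$.

Let $\mathcal T_B$ be the ordered product of the projections in the group of $B$. As these act in turn on a vector $g$, the squared lengths of the steps add up to $\|g\|_2^2-\|\mathcal T_Bg\|_2^2$. Each $\mathcal P_y$ in the group fixes one of the intermediate vectors. By the triangle inequality,

$$\|\Pi_B\mathcal T_Bg\|_2^2\le K_1\big(\|g\|_2^2-\|\mathcal T_Bg\|_2^2\big),\qquad K_1=K_0(\ell+1)^2 .$$

Thus $e^{\theta\Pi_B}\mathcal T_B$ is a contraction when $e^{2\theta}=1+1/K_1$.

A round can be written as the product of its groups in some order. Indeed, only the relative order of adjacent bonds matters, neighbouring groups share at most one such constraint, and constraints along a path cannot form a cycle. Moreover $\Pi_B$ commutes with all other groups. If $g$ is the image of $f$ under one round, it follows that $\|e^{\theta\sum_B\Pi_B}g\|_2\le\|f\|_2$. Jensen's inequality gives

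$$\sum_B\eta_B^2\le\frac1\theta\log\frac{\|f\|_2}{\|g\|_2},\qquad\eta_B=\frac{\|\Pi_Bg\|_2}{\|g\|_2}.\tag{C1}$$

*Step 2: near invariance forces a small norm.* Let $\varpi=g^2/\operatorname{tr}g^2$, and let $\mathsf H$ denote von Neumann entropy. Since $g\ge0$ and $\tau(g)=1$, Jensen's inequality gives

$$\operatorname{tr}\varpi\log g\ge-\log\operatorname{tr}(\varpi g^{-1})=\log\|g\|_2^2,$$

with the inverse taken on the support. This implies the first inequality below. The second follows from the chain rule and strong subadditivity:

$$\log\|g\|_2^2\le M\log Q-\mathsf H(\varpi)\le\frac{2M}\ell\log Q+\sum_B\big[\ell\log Q-\mathsf H(B|B^c)_\varpi\big].\tag{C2}$$

Let $\varpi_B$ be the state proportional to $(\mathcal E_Bg)^2$. After normalisation, $g$ and $\mathcal E_Bg$ are purifications of $\varpi$ and $\varpi_B$, with overlap $(1-\eta_B^2)^{1/2}$. The trace distance between these states is therefore at most $\eta_B$. By the Alicki–Fannes–Winter inequality [17], their values of $\mathsf H(B|B^c)$ differ by at most $2\eta_B\ell\log Q+2\log2$.

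The state $\varpi_B$ commutes with $U^{\otimes4}$ for every unitary $U$ on $B$. Schur–Weyl duality decomposes the four copies of $B$ as $\bigoplus_\mu V_\mu\otimes W_\mu$, with

$$\dim V_\mu\ge\frac{(q^\ell-3)^4}{24}\dim W_\mu .$$

In this decomposition $\varpi_B=\bigoplus_\mu(1_{V_\mu}/\dim V_\mu)\otimes\varpi_\mu$, and $\varpi_\mu\le(\dim W_\mu)\,1\otimes\operatorname{tr}_{W_\mu}\varpi_\mu$. Hence

$$\varpi_B\le24\,(q^\ell-3)^{-4}\,1_B\otimes\operatorname{tr}_B\varpi_B .$$

Operator monotonicity of the logarithm gives $\mathsf H(B|B^c)_{\varpi_B}\ge\ell\log Q-C$, with $C$ absolute. So (C2) becomes

$$\log\|g\|_2\le CM/\ell+C\ell\sum_B\eta_B,\tag{C3}$$

where $C$ depends only on $q$.

*Step 3: iteration.* Let $f_k$ be the operator after $k$ rounds, and put $z_k=M^{-1}\log\|f_k\|_2$. This sequence is nonincreasing and lies in $[0,\log Q]$. By (C1), (C3) and Cauchy–Schwarz,

$$z_{k+1}\le C/\ell+C_\ell\,(z_k-z_{k+1})^{1/2}.$$

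One of the first $\nu$ decrements is at most $\nu^{-1}\log Q$. Therefore $z_\nu\le C/\ell+C_\ell(\nu^{-1}\log Q)^{1/2}$. Choose first $\ell$ and then $\nu$ to make this at most $\varepsilon$. Neither choice depends on $r$. ∎

## Appendix D: Fourth moment of an increment

We prove Lemma 2(b). The idea is to smooth the input and the measurement with Lemma 5, and to show that the intervening layers contract at a rate $\lambda<\kappa$.

**Motion of the endpoint.** Expand a one-copy operator $O$ in orthonormal generalised Pauli strings. The *endpoint* of a string is its rightmost nontrivial site. Let $\mu_y$ be the squared norm of the part of $O$ with endpoint at most $y$. Its mean is governed by the biased random walk of [15]. We need its second moment.

A Haar gate $U$ on bond $y$ leaves $\mu_{y'}$ unchanged for $y'\ne y$, and replaces $\mu_y$ by

$$\mu_y'=(1-\xi)\mu_{y-1}+\xi\mu_{y+1},\qquad\xi=\operatorname{tr}\big(\Omega\,\mathrm{Ad}_U^\dagger\,\Pi_1\,\mathrm{Ad}_U\big)\in[0,1].$$

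Here $\Omega$ is a density matrix, determined by $O$, on the space of traceless two-site operators. The projection $\Pi_1$ selects those that act trivially on site $y+1$. Schur's lemma gives $\mathbb E\xi=\alpha:=1/(q^2+1)$.

The function $\xi$ is continuous on a connected group and has mean strictly between $0$ and $1$. So it cannot take only the values $0$ and $1$. By compactness in $\Omega$, there is $u_0=u_0(q)>0$ with $\mathbb E\xi(1-\xi)\ge u_0$. Consequently

$$\mathbb E\big[\mu_y'^{\,2}\,\big|\,O\big]\le(1-\alpha-u_0)\mu_{y-1}^2+2u_0\mu_{y-1}\mu_{y+1}+(\alpha-u_0)\mu_{y+1}^2,$$

and all three coefficients are nonnegative. Put $\Phi_y=q^{-y}\,\mathbb E\mu_y^2$. Cauchy–Schwarz gives

$$\Phi_y'\le\lambda\max(\Phi_{y-1},\Phi_{y+1}),\qquad\lambda=\kappa-u_0\frac{(q-1)^2}q<\kappa.\tag{D1}$$

Each layer updates one parity class of $y$ from the other. For the class not updated last, we use $\mu_y\le\mu_{y+1}$. Hence $t'$ consecutive layers multiply $\sup_y\Phi_y$ by at most $q\lambda^{t'}$.

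**Splitting the circuit.** Choose $\varepsilon>0$ with $e^{10\varepsilon}\lambda<\kappa$, and take $\nu$ from Lemma 5. Normalise $G_0=1$ and fix the outcomes. The first $n$ staircases form a circuit $W$ on $M=2n+t-1\le5t$ sites. We have $\Delta=\operatorname{tr}(\varrho\,W^\dagger XW)$, where $\varrho$ is the input density matrix and

$$X=\bigotimes_{j<n}\big(D|a_j\rangle\langle a_j|\big)\otimes\big(D|a_n\rangle\langle a_n|-1\big)\otimes1 .$$

Write $W=W_{\rm top}W_{\rm mid}W_{\rm bot}$. The top part consists of the levels $h<2\nu$. The bottom part consists of the first $\nu$ remaining gates on each bond, in time order.

Gates on adjacent bonds alternate in time. We can therefore apply all first gates, then all second gates, and so on. Only bonds within $5\nu$ of the ends have fewer than $\nu$ remaining gates. Thus the four-copy average of $W_{\rm bot}$ is a product of $\nu$ rounds with $r=5\nu$. The same holds for $W_{\rm top}$ on its support. Since $\tau(|X|)\le2$, Lemma 5 shows that

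$$f_{\rm bot}=\mathbb E\big(q^MW_{\rm bot}\varrho W_{\rm bot}^\dagger\big)^{\otimes4},\qquad f_{\rm top}=\mathbb E\big(W_{\rm top}^\dagger XW_{\rm top}\big)^{\otimes4}$$

both have $2$-norm at most $Ce^{\varepsilon M}$.

Every string in $X$ has endpoint $2n-1$ or $2n$. Let $\Pi$ project each of the four copies onto strings with endpoint in $[2n-2\nu,\,2n+2\nu-1]$. Then $\Pi f_{\rm top}=f_{\rm top}$. If $\mathcal M$ is the averaged four-copy Heisenberg evolution by $W_{\rm mid}$, then

$$\mathbb E\Delta^4=\tau\big(f_{\rm bot}\,\mathcal M\Pi f_{\rm top}\big)\le Ce^{10\varepsilon t}\,\|\mathcal M\Pi\|_{2\to2}.\tag{D2}$$

**The middle layers.** The circuit $W_{\rm mid}$ occupies the $t'=t-4\nu$ levels from $2\nu$ to $t-1-2\nu$. On bonds $y\ge t$, it lacks only gates to the right of the light cone of the range of $\Pi$. Add those gates, extending the chain to the right. This does not change $\mathcal M\Pi$.

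The operator $\mathcal N=\Pi\mathcal M^\dagger\mathcal M\Pi$ is positive on a finite-dimensional space. Apply $\mathcal N^k$ to a tensor product of four strings in that space. Before averaging, all four undergo the same sequence of $2k$ independent blocks of $t'$ layers, with a projection after every second block.

The projections do not increase any $\mu_y$. Between projections, all endpoints stay at or above $2n-2\nu-2t'>t$. So $\mu_y=0$ wherever a gate is missing, and (D1) applies throughout. Each evolved string $O$ therefore satisfies

$$\mathbb E\|O\|_2^4\le C_t\,(q\lambda^{t'})^{2k},$$

with $C_t$ independent of $k$. By Hölder's inequality, every matrix element of $\mathcal N^k$ in the string basis obeys the same bound. Taking $k$-th roots and letting $k\to\infty$ gives $\|\mathcal N\|\le(q\lambda^{t'})^2$. Hence $\|\mathcal M\Pi\|_{2\to2}\le q\lambda^{t'}$.

Inserting this in (D2) gives

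$$\mathbb E\Delta^4\le C\,(e^{10\varepsilon}\lambda)^t\le C\delta e^{-ct}.\qquad∎$$
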